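# Weak common stochastic trends in matrix-valued time series: the exact threshold and the absence of a computational gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak the common stochastic trends of a large matrix-valued time series can be before they become impossible to recover. For $p_1\times p_2$ observations with orthonormal loadings and standardised errors, the answer depends on the trend matrices $F_t$ through one number, $\kappa=(p_1p_2)^{-1/2}\|\sum_tF_t\otimes F_t\|$. If $\kappa<1$ and the errors are Gaussian, no test detects the trends consistently. If $\kappa>1$, a polynomial-time estimator recovers the row and column ranks and all the trends, and it estimates the loadings as accurately as an oracle who observes the trends. The estimator allows for stationary factors of any strength, endogenous trends, and non-Gaussian, serially dependent errors with unknown separable covariance. For stationary factors, no efficient method is believed to reach the statistical threshold. We locate the boundary: for Gaussian factors with memory parameter $d$, the gap is absent when $d>1/2$, whereas it diverges, for low-degree polynomial tests, when $d\le1/2$.

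## 1. Introduction

We consider the matrix factor model with common stochastic trends of Chen, Giannerini, Goracci and Trapani (2025, henceforth CGGT), written as

$$X_t=\Omega_1^{1/2}\left(RF_tC'+R_0F_{0,t}C_0'+E_t\right)\Omega_2^{1/2},\qquad 1\le t\le T. \tag{1}$$

Here $X_t$ is $p_1\times p_2$. The $h_1\times h_2$ matrix $F_t$ contains the trends, the leading case being $F_t=F_{t-1}+\varepsilon_t$, and $F_{0,t}$ contains the stationary factors. The entries of $E_t$ have unit long-run variance, and the unknown matrices $\Omega_1,\Omega_2$ describe the row and column covariances of the errors. The four loading matrices are normalised to have orthonormal columns, so that the factors carry all the strength. We put $n=(p_1p_2)^{1/2}$.

Three questions arise in (1): whether there are trends, how many there are, and what they are. CGGT address these questions for pervasive trends. We find the exact point at which the questions become answerable. It is expressed through

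$$\kappa_T=\frac1n\Big\|\sum_{t=1}^TF_t\otimes F_t\Big\|. \tag{2}$$

Pervasive random walks have $\kappa_T$ of order $nT^2$. We show that the threshold is $\kappa_T=1$, and that it is reached in polynomial time.

### Weak factors and computational gaps: earlier work

Matrix factor models go back to Wang, Liu and Chen (2019), and large factor models with $I(1)$ factors to Bai (2004). For matrices with $I(1)$ factors, convergence rates are given by CGGT, by Li, Yan and Yao (2025), who allow for non-pervasive factors, and by Jiang, Li and Gao (2026). For vector data, Onatski (2012) describes the phase transition of principal components, and Lyu and Yuan (2025) exploit persistence through temporal weights. Han, Shi and Zhang (2024) exploit smoothness in one mode of a tensor.

CGGT start from the flattened matrix $\sum_tX_tX_t'$. With one trend and Gaussian white errors, its leading eigenvector becomes informative only at $\kappa_T=T^{1/2}$ (Ben Arous, Huang and Huang, 2023). For serially independent factors, this loss is believed to be unavoidable in polynomial time. It is the computational gap of tensor PCA (Richard and Montanari, 2014; Zhang and Xia, 2018; for factor models, Han, Chen, Yang and Zhang, 2024).

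The closest exact results concern a *fixed* number of Gaussian matrices with *known* coefficients $F_t$ and no nuisance factors. The limiting mutual information of that model is due to Reeves (2020) and Chen, Mourrat and Xia (2022). Rossetti and Reeves (2023) analyse message passing from an informative starting point. Our equations (4) below are the Gaussian case of their state evolution, and $\kappa>1$ is the corresponding instability condition; we do not claim these formulas as new. Sharp spectral methods for related multi-view models are given by Yang, Sen and Lu (2026) and Du, Hu and Lepsveridze (2026). In (1), by contrast, the number of matrices diverges and their coefficients are unknown, which is what creates the computational gap.

### What the threshold means

Suppose first that the trends are random walks with innovations of unit variance. They are then no larger, per period, than the error in a single series. We have $\kappa_T\approx(T^2/n)\|\int\mathbb W\otimes\mathbb W\|$, with $\mathbb W$ a matrix Brownian motion. Such trends can therefore be recovered from as many as $p_1p_2\asymp T^4$ series.

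Second, there is only one threshold. In a vector model, each weak factor has to cross a threshold of its own. Here, once $\kappa_T>1$, all $h_1h_2$ trends are estimated consistently, including those that would be undetectable alone. This happens although the loadings cannot be estimated consistently.

Third, it is nonstationarity that makes the threshold computable. For Gaussian factors with memory parameter $d$, and $n^c\le T=o(n)$ for some $c>0$, we obtain the following critical values of $\kappa_T$ for detection.

| Memory | Any test | Efficient tests |
|---|---|---|
| $d>1/2$ | $1$ | $1$ |
| $d=1/2$ | $1$ | $\log T/\log\log n$ |
| $1/4<d<1/2$ | $1$ | $T^{1-2d}$, up to logarithms |
| $0\le d\le1/4$ | $1$ | $T^{1/2}$, up to logarithms |

In the last column, the upper bounds come from polynomial-time tests. The lower bounds for $d\le1/2$ hold for polynomials of degree $(\log n)^{1+o(1)}$, the usual proxy for such tests.

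### Outline of the method

A nonstationary path has almost all its energy in a few low frequencies (Phillips, 1998; Müller and Watson, 2008). We can therefore search over a grid of candidate paths whose size does not depend on $p_1$ and $p_2$. A candidate must be used as a sequence of *matrix* weights, since scalar averages over time do not reach the threshold. The singular vectors found in this search span two small subspaces that contain all the available information on the loadings. Inside these subspaces, the anti-projection idea of CGGT, with the roles of the two components reversed, separates the trends from the stationary factors.

Section 2 states the assumptions. Section 3 contains the lower bounds, the estimator and the analysis of persistence. Section 4 concludes. Lemmas and proofs are in the two appendices.

NOTATION. $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle x,y\rangle=\operatorname{tr}(x'y)$. Orders of magnitude of matrices refer to $\|\cdot\|$. The positive semidefinite order is $\succeq$. The positive constants $c,c_0$ may change from line to line, and "w.h.p." means with probability tending to one. A *noise matrix* is a $p_1\times p_2$ matrix with i.i.d. $N(0,1/n)$ entries.

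## 2. Model and assumptions

The numbers of factors are fixed, $T\to\infty$, $n\to\infty$, and $p_i/n\to\gamma_i\in(0,\infty)$, so that $\gamma_1\gamma_2=1$. The relative growth of $T$ and $n$ is unrestricted. We use the orthonormal cosine basis

$$\psi_{1t}=T^{-1/2},\qquad\psi_{kt}=(2/T)^{1/2}\cos\{\pi(k-1)(t-\tfrac12)/T\},\quad2\le k\le T.$$

**Assumption 1.** The process $f_T(s)=(T/n)^{1/2}F_{\lceil Ts\rceil}$ converges in distribution in $L^2[0,1]$ to a process $f$, and $\Sigma_\infty=\int_0^1\operatorname{vec}f(\operatorname{vec}f)'$ is almost surely positive definite.

This is the critical scaling, under which $\kappa_T$ is of order one. It covers suitably scaled $I(1)$, local-to-unity and fractional ($d>1/2$) processes obeying a functional limit theorem, as well as deterministic trends.

**Assumption 2.** $\operatorname{vec}F_{0,t}=\Lambda_Tg_t$, where $\Lambda_T$ is an arbitrary matrix and $g_t$ has fixed dimension $r$. For each fixed $K$, the vectors $\tilde g_k=\sum_t\psi_{kt}g_t$, $k\le K$, converge jointly to independent $N(0,I_r)$ vectors.

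The stationary factors may thus be absent, weak, pervasive, or of several different orders.

**Assumption 3.** *(i)* The $p_1p_2$ series $(e_{ij,t})_t$ in $E_t$ are independent and centred. *(ii)* For each fixed $K$, the vectors $(\sum_t\psi_{kt}e_{ij,t})_{k\le K}$ converge in distribution to $N(0,I_K)$, uniformly in $(i,j)$, and have uniformly bounded moments of some order above four. *(iii)* $\Omega_1$ and $\Omega_2$ are nonrandom, with eigenvalues bounded away from zero and infinity.

Part *(ii)* holds, for example, for copies of a linear process with absolutely summable coefficients, unit long-run variance, and i.i.d. innovations with more than four moments.

**Assumption 4.** The loadings are independent of the errors, and $\max(\|R_0'R\|,\|C_0'C\|)\le1-c$ w.h.p.

Nonrandom loadings are included. We place no restriction on the dependence between the trends, the stationary factors and the errors.

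We now define the quantities that appear in the results. For $h_1\times h_2$ matrices $\Phi_k$, let $\Sigma=\sum_k\operatorname{vec}\Phi_k(\operatorname{vec}\Phi_k)'$ and

$$\mathcal T(y)=\sum_k\Phi_ky\Phi_k',\qquad\mathcal T^*(x)=\sum_k\Phi_k'x\Phi_k,\qquad\kappa=\max_{\|y\|_F=1}\|\mathcal T(y)\|_F. \tag{3}$$

These depend only on $\Sigma$, and $\kappa=\|\sum_k\Phi_k\otimes\Phi_k\|$. For $\Sigma\succ0$, let $(P,Q)$ be the largest positive semidefinite solution of

$$P=\mathcal T(Q)\{\gamma_1I+\mathcal T(Q)\}^{-1},\qquad Q=\mathcal T^*(P)\{\gamma_2I+\mathcal T^*(P)\}^{-1}, \tag{4}$$

and put $\mathcal E(\Sigma)=\operatorname{tr}\Sigma-\langle P,\mathcal T(Q)\rangle$. By Lemma 1, $P$ and $Q$ vanish if $\kappa\le1$ and are positive definite if $\kappa>1$. With one trend, $P=(\kappa^2-1)_+/\{\kappa(\kappa+\gamma_1)\}$.

A subscript $T$ denotes evaluation at $\Sigma_T=n^{-1}\sum_t\operatorname{vec}F_t(\operatorname{vec}F_t)'$, in agreement with (2). The cosine transforms of the data are

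$$Y_k=n^{-1/2}\sum_t\psi_{kt}X_t=\Omega_1^{1/2}(S_k+S_{0,k}+\tilde E_k)\Omega_2^{1/2},$$

where $S_k=R\Phi_kC'$ and $\Phi_k=n^{-1/2}\sum_t\psi_{kt}F_t$. These $\Phi_k$ generate $\Sigma_T$.

## 3. Estimation

### 3.1. Negative results: what an oracle cannot do

By the *Gaussian benchmark* we mean (1) with i.i.d. $N(0,1)$ errors and with $R$, $C$ uniformly distributed. The errors, $R$, $C$, and the collection of all other ingredients are mutually independent. In the next theorem we condition on those other ingredients, including the trends, and reveal them to the statistician. The null hypothesis is that the term $RF_tC'$ is absent.

**Theorem 1.** *Consider the Gaussian benchmark.*

*(i) For every $\epsilon>0$ there is a $c_0$ such that, if $\kappa_T\le1-\epsilon$ and $n$ is large, every test of size $\alpha$ has power at most $c_0\alpha^{1/2}$.*

*(ii) Let $\Sigma_T\to\Sigma\succ0$. For all estimators $\check R$ with $h_1$ orthonormal columns, and all estimators $\check S_t$,*

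$$\limsup\mathbb E\|\check R'R\|_F^2\le\operatorname{tr}P,\qquad\liminf\frac1n\mathbb E\sum_t\|\check S_t-RF_tC'\|_F^2\ge\mathcal E(\Sigma).$$

*The analogous bound for $C$ is $\operatorname{tr}Q$.*

These are bounds on average performance, and hence also on worst-case performance over the loadings.

### 3.2. An estimator that attains the bounds

The estimator has two integer tuning parameters, $m\le M$. For $w\in\mathbb R^M$, write $Y(w)=\sum_{l\le M}w_lY_l$, and similarly for other families of matrices.

**Step 1: whitening.** Let $q=\lfloor M^{1/4}\rfloor$. For $i=1,\dots,q$, maximise $\|Y(w)\|$ over a $\frac12$-net of the unit sphere of $\{w_1,\dots,w_{i-1}\}^\perp$. Let $(u_i,v_i)$ be the leading singular vectors of the maximising matrix. Define $w_i$ as the normalised projection of $(u_i'Y_lv_i)_{l\le M}$ on $\{w_1,\dots,w_{i-1}\}^\perp$. Complete $w_1,\dots,w_q$ to an orthonormal basis of $\mathbb R^M$, and set

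$$\hat\Omega_1=\frac1M\sum_{i>q}Y(w_i)Y(w_i)',\qquad\hat\Omega_2=\frac1M\sum_{i>q}Y(w_i)'Y(w_i),$$

$$\check Y_k=(\operatorname{tr}\hat\Omega_1/n)^{1/2}\,\hat\Omega_1^{-1/2}Y_k\hat\Omega_2^{-1/2}.$$

**Step 2: deleting the stationary block.** Let $\hat R_0$ collect the orthonormal eigenvectors of $M^{-1}\sum_{l\le M}\check Y_l\check Y_l'$ with eigenvalue above $p_2/n+M^{-1/4}$, keeping at most $m$. Define $\hat C_0$ symmetrically. Put $\Pi_0=\hat R_0\hat R_0'$, $\Xi_0=\hat C_0\hat C_0'$ and $Y_k^\circ=\check Y_k-\Pi_0\check Y_k\Xi_0$. Draw independent noise matrices $W_k$ and form

$$Y_k^+=Y_k^\circ+W_k/m,\qquad Y_k^-=Y_k^\circ-mW_k,\qquad k\le m.$$

This randomisation is a known substitute for sample splitting (Rasines and Young, 2023).

**Step 3: matrix-weighted averages.** Consider all arrays $(a_k,b_k)_{k\le m}$ with entries in $m^{-2}\mathbb Z\cap[-m,m]$, where $a_k$ is $m\times m$ and $b_k$ is conformable. For each array, form

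$$L_{a,b}=\sum_{k\le m}a_k\otimes(Y_k^++\hat R_0b_k\hat C_0').$$

Keep the singular pairs whose singular value exceeds $\sigma_m(L_{a,b})+1/m$, where $\sigma_m$ is the $m$-th largest singular value. Reshape each pair into matrices $(U,V)$ of sizes $p_1\times m$ and $p_2\times m$. Let $\Pi_1$ project on the eigenvectors of

$$(I-\Pi_0)\Big(\sum UU'\Big)(I-\Pi_0)$$

with eigenvalue above $1/m$, the sum running over all kept pairs of all arrays. Define $\Xi_1$ symmetrically, and put $\Pi=\Pi_0+\Pi_1$, $\Xi=\Xi_0+\Xi_1$.

**Step 4: anti-projection.** Let $\tilde R$ collect the orthonormal eigenvectors of $\sum_{k\le m}(\Pi Y_k^-\Xi_1)(\Pi Y_k^-\Xi_1)'$ with eigenvalue above $1/m$, and let $\tilde h_1$ be their number. Define $\tilde C$ and $\tilde h_2$ symmetrically. With $\dagger$ denoting the Moore–Penrose inverse, set

$$\tilde\Phi_k=(\Pi_1\tilde R)^\dagger\,Y_k^-\,\{(\Xi_1\tilde C)^\dagger\}',\qquad\tilde F_t=n^{1/2}\sum_{k\le m}\psi_{kt}\tilde\Phi_k.$$

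The number of matrix decompositions is bounded by a function of $m$ and $M$ alone. The cost is therefore polynomial in $(n,T)$ when $m$ and $M$ grow slowly.

**Theorem 2.** *Let Assumptions 1–4 hold. Let $M\to\infty$ sufficiently slowly, and let $m\to\infty$ sufficiently slowly given $M$. Put $H_1=\tilde R'R$ and $H_2=\tilde C'C$. For every $\epsilon>0$, the following hold on the event $\{\kappa_T\ge1+\epsilon\}$.*

*(i) $(\tilde h_1,\tilde h_2)=(h_1,h_2)$, except on an event of vanishing probability.*

*(ii) $n^{-1}\sum_t\|\tilde F_t-H_1F_tH_2'\|_F^2=o_P(1)$, where $H_1^{-1}$ and $H_2^{-1}$ are $O_P(1)$.*

*(iii) $H_1'H_1\succeq P_T-o_P(1)I$, $\ H_2'H_2\succeq Q_T-o_P(1)I$, and*

$$\frac1n\sum_t\|\tilde R\tilde F_t\tilde C'-RF_tC'\|_F^2\le\mathcal E(\Sigma_T)+o_P(1).$$

*If there is no trend and Assumptions 2–3 hold, then $\tilde h_1=\tilde h_2=0$ w.h.p.*

Since $\sum_t\|F_t\|_F^2$ is of exact order $n$, part *(ii)* is consistency up to the usual invertible transformations. Part *(iii)* matches Theorem 1, including the constants. Thus nothing is lost, asymptotically, by not knowing the trends, their ranks, the stationary component or the error covariances.

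**Corollary 1.** *In the Gaussian benchmark, let Assumptions 1–3 hold and let $\Pr\{\kappa(\Sigma_\infty)=1\}=0$. The test that rejects when $\tilde h_1>0$ has vanishing size and limiting power $\Pr\{\kappa(\Sigma_\infty)>1\}$. No test of vanishing size has greater limiting power.*

To see why Step 3 uses matrix weights, take $h_1=h_2=h$ and $\Sigma_T=\lambda I$, so that $\kappa_T=\lambda h$. Any unit-norm scalar combination of the $S_k$ has squared norm at most $\lambda$. For $1/h<\lambda<1$, each such combination lies below the threshold for a single spiked matrix, yet Theorem 2 applies.

### 3.3. The role of persistence

We return to the Gaussian benchmark, with $\Omega_1,\Omega_2$ equal to the identity and no nuisance factors. We replace Assumption 1 by

$$F_t=n^{1/2}\sum_{k\le T}\psi_{kt}\,\mu_k^{1/2}\xi_k. \tag{5}$$

The $\xi_k$ are independent standard Gaussian $h_1\times h_2$ matrices, and $\mu_1\ge\dots\ge\mu_T\ge\mu_{T+1}=0$ are known. Theorem 3 holds with any known orthonormal basis in (5), so the entries of $F_t$ may be independent copies of any centred Gaussian process. Let $\Sigma^{(K)}$ and $\kappa^{(K)}$ be computed from the first $K$ terms.

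We say that *degree $D$ fails* if every polynomial $\mathfrak p$ of degree at most $D$ in the data satisfies

$$|\mathbb E_1\mathfrak p|\le c_0(\mathbb E_0\mathfrak p^2)^{1/2}.$$

Here $\mathbb E_0$ and $\mathbb E_1$ refer to the null and the alternative, and $c_0$ does not depend on $n$. This is standard evidence against algorithms of cost roughly $e^D$ (Kunisky, Wein and Bandeira, 2022). It is not a lower bound for all algorithms.

**Theorem 3.** *Consider model (5).*

*(i) Let $K=o(n)$, and let $\mathcal K$ be a compact set of positive definite matrices on which $\kappa>1$. There is a test of cost $e^{O(K)}\operatorname{poly}(n,T)$ with vanishing size whose power, given the factors, tends to one uniformly over $\Sigma^{(K)}\in\mathcal K$.*

*(ii) If $\kappa^{(K)}\le1-\epsilon$ and $D\sum_{k>K}\mu_k^2+D\mu_{K+1}\to0$, then degree $D$ fails, conditionally on $\xi_1,\dots,\xi_K$.*

*(iii) If $\sum_k\mu_k^2\to\infty$, there is a consistent test of polynomial cost.*

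When $\sum_k\mu_k=O(1)$, the second condition in *(ii)* holds for every $D=o(K)$. In this sense a budget of $e^K$ gives access to the first $K$ temporal components, and to no others, whatever the dynamics.

**Corollary 2.** *Let $\mu_k=\mu_1k^{-2d}$ and $T=o(n)$, and put $\bar\kappa=(h_1h_2)^{1/2}\sum_k\mu_k$.*

*(i) If $d>1/2$ and $\mu_1>0$ is fixed, Assumption 1 holds, so the threshold $\kappa_T=1$ is attained at polynomial cost.*

*(ii) If $0\le d\le1/2$, then $\kappa_T/\bar\kappa\to1$ in probability. If $\bar\kappa\to\lambda<\infty$, a consistent test exists for $\lambda>1$ and does not exist for $\lambda<1$.*

*(iii) Let $d=1/2$, $K\le T$, $K\to\infty$ and $\bar\kappa\log K/\log T\to\lambda<\infty$. For $\lambda>1$, a test of cost $e^{O(K)}\operatorname{poly}(n,T)$ is consistent. For $\lambda<1$, w.h.p. degree $K$ fails, conditionally on $\xi_1,\dots,\xi_K$.*

*(iv) Let $0\le d<1/2$. Let $\tau$ equal $T^{1/2}$, $(T/\log T)^{1/2}$ or $T^{1-2d}$ according as $d<1/4$, $d=1/4$ or $d>1/4$. A test of polynomial cost is consistent if $\bar\kappa/\tau\to\infty$, and degree $D$ fails if $D\bar\kappa/\tau\to0$.*

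## 4. Conclusions

The common trends of a matrix-valued time series become detectable, countable and estimable at one point, $\kappa_T=1$. Stationary factors of any strength do not raise this point, and no computational gap separates it from feasible procedures. The last property is due to nonstationarity, and it is lost at $d=1/2$.

Several questions remain. The grid in Step 3 is very large, so the estimator establishes what is possible and is not yet a practical recommendation. Our exact constants require comparable dimensions and a separable error covariance, which is more restrictive than the weak dependence allowed by CGGT. Finally, the lower bounds are Gaussian, and a known non-Gaussian error law could lower the threshold.

## Appendix A. Technical lemmas

Statements about rows have counterparts for columns, with the same proofs.

**Lemma 1.** *Let $\Sigma\succ0$. If $\kappa\le1$, the only positive semidefinite solution of (4) is zero. If $\kappa>1$, there is exactly one other, and it is positive definite. The largest solution is continuous in $\Sigma$.*

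*Proof.* For $y\succeq0$ we have $\mathcal T(y)\succeq\lambda_{\min}(\Sigma)\operatorname{tr}(y)I$, so a nonzero solution is positive definite. It satisfies $\|P\|_F<\kappa\|Q\|_F/\gamma_1$ and $\|Q\|_F<\kappa\|P\|_F/\gamma_2$, which forces $\kappa>1$.

Let $\kappa>1$, and write $|x|=(x'x)^{1/2}$. Inserting singular value decompositions of $x$ and $y$ and using the Cauchy–Schwarz inequality gives

$$\langle x,\mathcal T(y)\rangle^2\le\langle|x'|,\mathcal T(|y'|)\rangle\,\langle|x|,\mathcal T(|y|)\rangle.$$

Hence there are $x,y\succeq0$ of unit Frobenius norm with $\mathcal T(y)=\kappa x$ and $\mathcal T^*(x)=\kappa y$. The right-hand side of (4) is monotone in $(P,Q)$ and bounded by the identity. With $\delta=(1-1/\kappa)\min_i\gamma_i^{1/2}$, it maps $(\delta\gamma_1^{-1/2}x,\ \delta\gamma_2^{-1/2}y)$ to a larger pair. Iteration gives a solution above this pair.

Given two nonzero solutions, let $s>0$ be maximal with $(P,Q)\succeq s(\tilde P,\tilde Q)$. If $s<1$, apply (4) and the inequality $sS(\gamma I+sS)^{-1}\succ sS(\gamma I+S)^{-1}$, valid for $S\succ0$. This contradicts maximality. Uniqueness follows by symmetry.

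Limits of solutions are solutions, and the lower bound just found keeps them away from zero when the limiting $\kappa$ exceeds one. This proves continuity. ∎

**Lemma 2.** *Let Assumptions 2–4 hold. For fixed $K$ there are, on an enlarged probability space, independent noise matrices $Z_1,\dots,Z_K$, independent of the loadings, with $\|\tilde E_k-Z_k\|=o_P(1)$. If $M\to\infty$ sufficiently slowly, then for $\Omega\in\{I,\Omega_2\}$,*

$$\max_{\|w\|=1}\|\tilde E(w)\|=O_P(1),\qquad\frac1M\sum_{l\le M}\tilde E_l\Omega\tilde E_l'=\frac{\operatorname{tr}\Omega}nI+O_P(M^{-1/2}),$$

*and $M^{-1}\sum_{l\le M}\tilde g_l\tilde g_l'\to I_r$ in probability.*

*Proof.* Assumption 3*(ii)* implies uniform convergence in the Wasserstein distance of order four. Couple each vector of transforms with a Gaussian vector, independently over $(i,j)$. Then $\tilde E_k-Z_k$ has independent centred entries $\Delta_{ij}$ with $\max\mathbb E\Delta_{ij}^4=o(n^{-2})$. The first claim follows from the inequality of Latała (2005),

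$$\mathbb E\|\Delta\|\le c_0\Big\{\max_i\Big(\sum_j\mathbb E\Delta_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E\Delta_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb E\Delta_{ij}^4\Big)^{1/4}\Big\}.$$

For independent $N(0,I_{p_1}/n)$ vectors $z_j$ and weights $\omega_j$, Bernstein's inequality and a $\frac14$-net of the sphere give, w.h.p.,

$$\Big\|\sum_j\omega_j(z_jz_j'-I/n)\Big\|\le c_0\big(n^{-1/2}\|\omega\|_2+\|\omega\|_\infty\big). \tag{A.1}$$

For fixed $M$, a $\frac12$-net gives $\max_w\|Z(w)\|\le c_0$ w.h.p., and (A.1) gives the covariance bound with error $c_0M^{-1/2}$. The constants do not depend on $M$. A diagonal argument completes the proof; for the $\tilde g_l$ it is combined with the law of large numbers. ∎

**Lemma 3.** *Let Assumptions 2–4 hold and $\Sigma_T=O_P(1)$. Let $m$ be large and fixed, and let $M\to\infty$ sufficiently slowly. Then $(I-R_0R_0')\hat R_0=o_P(1)$ and*

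$$Y_k^\circ=S_k-\Pi_0S_k\Xi_0+Z_k+o_P(1),\qquad k\le m.$$

*Proof.* Put $N_l=S_l+\tilde E_l$ and $\beta=M^{-3/8}$. By Lemma 2, $\max_{\|w\|=1}\|N(w)\|=O_P(1)$.

*Whitening.* Let $s_i$ be the maximum of $\|Y(w)\|$ over unit vectors $w\perp w_1,\dots,w_{i-1}$. The $s_i$ are nonincreasing. By construction, $u_i'Y(w_i)v_i\ge s_i/2$ and $u_i'Y(w_j)v_i=0$ for $j>i$.

The linear map $w\mapsto S_0(w)$ has rank at most $r$. It therefore vanishes at some unit vector $w=\sum_{i\le r+1}\alpha_iw_i$, for which $\|Y(w)\|=O_P(1)$. Evaluating $u_i'Y(w)v_i$ gives

$$|\alpha_i|s_i/2\le\|Y(w)\|+\sum_{j<i}|\alpha_j|s_j.$$

By induction each $|\alpha_i|s_i$ is $O_P(1)$, so $s_{r+1}=O_P(1)$.

The estimators do not depend on how the basis is completed. Choose the completion so that $S_0(w_i)\ne0$ for at most $r$ indices $i>q$. For those indices, $\|S_0(w_i)\|=O_P(1)$. Hence the block matrices

$$M^{-1/2}[0,\dots,0,Y(w_{q+1}),\dots,Y(w_M)]\quad\text{and}\quad M^{-1/2}[\Omega_1^{1/2}\tilde E(w_i)\Omega_2^{1/2}]_{i\le M}$$

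differ by $O_P((q/M)^{1/2})=O_P(\beta)$. Lemma 2 gives $\hat\Omega_1=n^{-1}\operatorname{tr}(\Omega_2)\Omega_1+O_P(\beta)$. Consequently $\check Y_l=J_1(S_{0,l}+N_l)J_2'$, with $J_i=I+O_P(\beta)$.

*The stationary block.* Let $\mathbf S_0$ and $\mathbf N$ be the horizontal concatenations of $M^{-1/2}J_1S_{0,l}J_2'$ and of $M^{-1/2}J_1N_lJ_2'$. Obtain $\mathbf N_0$ from $\mathbf N$ by multiplying each block on the right by the projector on the span of $J_2C_0$. This projector has bounded rank, so the bound on $\max_w\|N(w)\|$ gives $\mathbf N_0=O_P(M^{-1/2})$. Also $\mathbf N\mathbf S_0'=\mathbf N_0\mathbf S_0'$. With $\mathbf B=\mathbf S_0+\mathbf N_0$, we get

$$M^{-1}\sum_l\check Y_l\check Y_l'-(p_2/n)I=\mathbf B\mathbf B'+O_P(\beta). \tag{A.2}$$

Ignore for the moment the cap on the number of columns of $\hat R_0$. Let $\Lambda\succeq M^{-1/4}I$ contain the corresponding eigenvalues of (A.2). Then

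$$\hat R_0=\mathbf B(\mathbf B'\hat R_0\Lambda^{-1})+O_P(M^{-1/8}),\qquad\|\mathbf B'\hat R_0\Lambda^{-1}\|^2=O_P(M^{1/4}).$$

The columns of $\mathbf S_0$ lie in the span of $J_1R_0$, so the first claim follows. In particular, w.h.p. the cap does not bind.

From (A.2) we also get $(I-\Pi_0)\mathbf S_0=o_P(1)$. For any vector $v$, $v'J_1S_{0,l}J_2'$ is a linear function of $\tilde g_l$ that does not depend on $l$. Since $M^{-1}\sum_l\tilde g_l\tilde g_l'\succeq I/2$ w.h.p.,

$$\|v'J_1S_{0,k}J_2'\|^2\le2\|\tilde g_k\|^2\|v'\mathbf S_0\|^2.$$

Thus $(I-\Pi_0)J_1S_{0,k}J_2'=o_P(1)$, and likewise on the right with $I-\Xi_0$. The stationary component therefore contributes $o_P(1)$ to $Y_k^\circ$. Finally, $\Pi_0Z_k\Xi_0=o_P(1)$ by the first claim and $R_0'Z_kC_0=o_P(1)$. ∎

For the next lemma, fix finitely many nonrandom $\Phi_k$ with $\Sigma\succ0$ and $\kappa>1$. Let $Y_k=R\Phi_kC'+Z_k$, with independent noise matrices that are independent of all loadings. Put

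$$A=\gamma_1I+\mathcal T(I),\qquad B=\gamma_2I+\mathcal T^*(I),\qquad a_k^\star=A^{-1/2}\Phi_kB^{-1/2}.$$

On pairs of $p_1\times h_1$ and $p_2\times h_2$ matrices, define the symmetric operator

$$\mathcal H(U,V)=\Big(UA-\sum_kY_kV\Phi_k',\ \ VB-\sum_kY_k'U\Phi_k\Big).$$

The equation $\mathcal H(U,V)=0$ is the fixed point condition of linear message passing; compare Yang, Sen and Lu (2026).

**Lemma 4.** *(i) W.h.p., $\|\sum_ka_k^\star\otimes Z_k\|\le1-c$, where $c$ depends only on $\Sigma$ and the $\gamma_i$, and is uniform over compact sets of $\Sigma$.*

*(ii) There are random matrices $R^\star,C^\star$ with $\mathcal H(R^\star,C^\star)=o_P(1)$ such that, in probability,*

$$R'R^\star\to P,\qquad R^{\star\prime}R^\star\to P,\qquad R_0'(R^\star-RP)\to0,$$

*and similarly for $C^\star$ and $Q$.*

*(iii) If a random pair $(U,V)=O_P(1)$ satisfies $\mathcal H(U,V)=o_P(1)$, then $(R-R^\star)'U$ and $(C-C^\star)'V$ are $o_P(1)$.*

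*Proof.* Let $\mathcal D(U,V)=(UA,VB)$, $\ \mathcal Z(U,V)=(\sum_kZ_kV\Phi_k',\sum_kZ_k'U\Phi_k)$ and $\mathcal H_0=\mathcal D-\mathcal Z$. Then

$$\mathcal H(U,V)=\mathcal H_0(U,V)-\big(R\,\mathcal T(C'V),\ C\,\mathcal T^*(R'U)\big). \tag{A.3}$$

*Part (i).* We use Corollary 2.2 and Lemma 2.4 (Lehner's formula) of Bandeira, Boedihardjo and van Handel (2023), in the following form. Let $X$ be a centred symmetric Gaussian matrix of dimension of order $n$. Suppose that $\|\mathbb EX^2\|=O(1)$ and that the covariance matrix of its entries has norm $O(1/n)$. Then, for every nonrandom $W\succ0$,

$$\|X\|\le\lambda_{\max}(W^{-1}+\mathbb E[XWX])+o_P(1).$$

Take $X=\mathcal D^{-1/2}\mathcal Z\mathcal D^{-1/2}$, whose norm is $\|\sum_ka_k^\star\otimes Z_k\|$. Take $W=\mathcal D^{1/2}\mathcal W\mathcal D^{1/2}$, where

$$\mathcal W(U,V)=\big(U(I-P/2)/\gamma_1,\ V(I-Q/2)/\gamma_2\big).$$

The operator $\mathcal W^{-1}+\mathbb E[\mathcal Z\mathcal W\mathcal Z]-\mathcal D$ is block diagonal. By (4), $\mathcal T(Q)=\gamma_1P(I-P)^{-1}$. So, up to $o(1)$, the first block is right multiplication by

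$$\gamma_1(I-P/2)^{-1}+\mathcal T(I-Q/2)-A=\frac{\gamma_1}2P\{(I-P/2)^{-1}-(I-P)^{-1}\}\preceq-\frac{\gamma_1}4P^2.$$

The second block is analogous, and Lemma 1 gives *(i)*. In particular, w.h.p. the spectrum of $\mathcal H_0$ lies in a fixed interval $[c,1/c]$.

*A limiting model.* Define real Hilbert spaces $\mathbb F_1,\mathbb F_2$ through their orthonormal bases, recursively. The basis of $\mathbb F_1$ consists of $h_1$ roots and of the symbols $\ell_{1k}e$, with $e$ in the basis of $\mathbb F_2$. The basis of $\mathbb F_2$ consists of $h_2$ roots and of the symbols $\ell_{2k}e$, with $e$ in the basis of $\mathbb F_1$. Thus the $\ell_{ik}$ are isometries whose ranges are orthogonal to each other and to the roots. Identify the roots with the columns of $R$ and $C$, write a prime for the adjoint, and put

$$z_k=\gamma_1^{1/2}\ell_{1k}+\gamma_2^{1/2}\ell_{2k}'.$$

Let $\pi(Z)$ be a conformable product of the $Z_k$ and $Z_k'$, and let $e,\tilde e$ be columns of $R$ or $C$. Then

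$$e'\pi(Z)\tilde e\to e'\pi(z)\tilde e\quad\text{in probability}. \tag{A.4}$$

Indeed, by orthogonal invariance the left side is $o_P(1)$ if $e\ne\tilde e$, and it is the normalised trace of $\pi(Z)$ plus $o_P(1)$ if $e=\tilde e$. By asymptotic freeness (Voiculescu, 1991; for rectangular matrices, Benaych-Georges, 2009), this trace converges to a sum over the non-crossing pairings of each $Z_k$ with a $Z_k'$. A pair contributes a factor $\gamma_2$ if $Z_k$ is on the left, and $\gamma_1$ otherwise. Expanding $\pi(z)$ with $\ell_{ik}'\ell_{ij}=\delta_{kj}I$ gives the same sum.

By induction on the length of the symbols, the vectors $\pi(z)e$ span dense subspaces. Hence (A.4) shows that the limiting version of $\mathcal H_0$ also has spectrum in $[c,1/c]$. Approximate $1/x$ uniformly by polynomials on this interval. It follows that inner products among the columns of $R$, $C$ and of the pairs $\mathcal H_0^{-1}(Ra,Cb)$, for fixed square matrices $a,b$, converge to their values in the limiting model.

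*Solving the limiting model.* Put $G_1=\{\gamma_1I+\mathcal T(Q)\}^{-1}=(I-P)/\gamma_1$ and $G_2=(I-Q)/\gamma_2$. Define

$$\mathcal L(x,y)=\big(\gamma_1G_1\mathcal T(y)G_1,\ \gamma_2G_2\mathcal T^*(x)G_2\big).$$

We have $\mathcal L(P,Q)=(P-P^2,Q-Q^2)\preceq(1-c)(P,Q)$, so $\mathcal L^j(I,I)$ decays geometrically. Each component of $\mathcal L^j$ is a sum of maps $x\mapsto\Gamma x\Gamma'$. The Cauchy–Schwarz inequality then gives geometric decay of $\mathcal L^j$ on all pairs of matrices. Consequently the equations

$$U=\Big(Ra+\gamma_1^{1/2}\sum_k\ell_{1k}V\Phi_k'\Big)G_1,\qquad V=\Big(Cb+\gamma_2^{1/2}\sum_k\ell_{2k}U\Phi_k\Big)G_2 \tag{A.5}$$

can be solved by iteration, because the Gram matrices of successive increments evolve by $\mathcal L$. The solution satisfies

$$\sum_kz_kV\Phi_k'=(UG_1^{-1}-Ra)+U\mathcal T(I-Q)=UA-Ra,$$

and the symmetric identity. It is therefore $\mathcal H_0^{-1}(Ra,Cb)$. In particular, $R'U=aG_1$ and $C'V=bG_2$.

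*Parts (ii) and (iii).* Define $(R^\star,C^\star)=\mathcal H_0^{-1}(R\mathcal T(Q),C\mathcal T^*(P))$. Then $R'R^\star\to\mathcal T(Q)G_1=P$ and $C'C^\star\to Q$. By (A.3), $\mathcal H(R^\star,C^\star)=o_P(1)$.

Let $(U,V)$ be as in *(iii)*, and put $(x,y)=(R'U,C'V)$. By (A.3),

$$(U,V)=\mathcal H_0^{-1}\big(R\mathcal T(y),C\mathcal T^*(x)\big)+o_P(1).$$

By linearity, the limits above also apply to bounded random $a,b$. Thus $x=\mathcal T(y)G_1+o_P(1)$ and $y=\mathcal T^*(x)G_2+o_P(1)$, which gives

$$(x,y)=(Px,Qy)+\mathcal L(x,y)+o_P(1).$$

On the other hand, taking inner products in (A.5) shows that $(\tilde x,\tilde y)=(R^{\star\prime}U,C^{\star\prime}V)$ satisfies

$$(\tilde x,\tilde y)=(Px,Qy)+\mathcal L(\tilde x,\tilde y)+o_P(1).$$

Since $I-\mathcal L$ is invertible, *(iii)* follows. Applied to $(R^\star,C^\star)$, it gives $R^{\star\prime}R^\star\to P$.

Finally, given the loadings, the law of $(I-RR')R^\star$ is invariant under the orthogonal transformations that fix $R$. Hence $R_0'(I-RR')R^\star=o_P(1)$. ∎

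**Lemma 5.** *Let $x=R'\bar R$ and $y=C'\bar C$, where $R,\bar R,C,\bar C$ are independent and uniformly distributed. For $\lambda<1$,*

$$\mathbb E\exp(\lambda n\|x\|_F\|y\|_F)=O(1).$$

*Proof.* We may take $\lambda>0$. We have $2n\|x\|_F\|y\|_F\le p_1\|x\|_F^2+p_2\|y\|_F^2$. On $\{\|x\|<1\}$, the density of $x$ is proportional to $\det(I-x'x)^{(p_1-2h_1-1)/2}$ (Eaton, 1989, Chapter 7). This function is at most $\exp\{-(p_1-2h_1-1)\|x\|_F^2/2\}$. It is bounded below when $\|x\|_F\le p_1^{-1/2}$, so the normalising factor is $O(p_1^{h_1^2/2})$. A Gaussian integral gives $\mathbb E\exp(\lambda p_1\|x\|_F^2/2)=O(1)$. ∎

## Appendix B. Proofs

**Proof of Theorem 1.** Remove the known $\Omega_i$ and the known stationary component. Rotate the time axis and discard the coordinates that are pure noise. This leaves $Y_k=R\Phi_kC'+Z_k$, $k\le h_1h_2$, where the $\operatorname{vec}\Phi_k$ are the columns of $\Sigma_T^{1/2}$.

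*Part (i).* We use the second moment method, as in Montanari, Reichman and Zeitouni (2015) and Chevreuil and Loubaton (2018). With $x,y$ as in Lemma 5, the null second moment of the likelihood ratio is

$$\mathbb E\exp\{n\langle x,\mathcal T_T(y)\rangle\}\le\mathbb E\exp\{(1-\epsilon)n\|x\|_F\|y\|_F\}=O(1).$$

The claim follows from the Cauchy–Schwarz inequality.

*Part (ii), $\kappa>1$.* We show that the posterior second moment of the loadings lies, asymptotically, in the kernel of $\mathcal H$. Replacing the $\Phi_k$ by their limits changes $\mathcal H$ by $o_P(1)$, so Lemma 4 applies.

For uniformly distributed $R$ and smooth $\varphi$,

$$\mathbb E[\nabla\varphi-R(\nabla\varphi)'R]=(p_1-1)\,\mathbb E[\varphi R]. \tag{B.1}$$

To obtain entry $(i,a)$ of this identity, differentiate $\mathbb E[R_{ja}\varphi(R)]$ along the rotation $R\mapsto\exp\{s(e_ie_j'-e_je_i')\}R$, which preserves the law of $R$, and sum over $j$.

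Let $\theta$ stack the columns of $R$ and $C$. Write $\mathbb E_Y$ for the posterior expectation, and put $\Theta=\mathbb E_Y[\theta\theta']$. The posterior density is proportional to $\exp(n\langle R,J\rangle)$, where $J=\sum_kY_kC\Phi_k'$. Let $\zeta$ be a unit vector, and let $\zeta_1$ be its first block, viewed as a $p_1\times h_1$ matrix. Apply (B.1) to $\varphi=(\theta'\zeta)\exp(n\langle R,J\rangle)$ and integrate over $C$:

$$\mathbb E_Y\Big[\Big(J-RJ'R-\frac{p_1-1}nR\Big)\theta'\zeta\Big]=-\frac1n\mathbb E_Y[\zeta_1-R\zeta_1'R].$$

The right side has Frobenius norm at most $2/n$. Moreover, $J'R=\mathcal T_T(I)+\sum_k\Phi_kC'Z_k'R$, and the last sum has expected norm $O(n^{-1/2})$. The expression in parentheses is thus $J-RA$, up to an error of vanishing expected norm. Together with the same argument for $C$, this gives $\|\mathcal H\Theta\|=o_P(1)$.

Apply Lemma 4*(iii)* to $\Theta\zeta$, for arbitrary random unit vectors $\zeta$. The matrices $\bar\Pi=\mathbb E_Y[RR']$ and $\bar S_k=\mathbb E_Y[S_k]$ are linear combinations of blocks of $\Theta$. Hence

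$$(R-R^\star)'\bar\Pi,\quad(R-R^\star)'\bar S_k,\quad\bar S_k(C-C^\star)\quad\text{are all }o_P(1). \tag{B.2}$$

It follows that

$$\sum_k\langle\bar S_k,S_k\rangle=\sum_k\langle\bar S_k,R^\star\Phi_kC^{\star\prime}\rangle+o_P(1)\le\Big(\sum_k\|\bar S_k\|_F^2\Big)^{1/2}\langle P,\mathcal T(Q)\rangle^{1/2}+o_P(1).$$

The left side is bounded, and its expectation is $\mathbb E\sum_k\|\bar S_k\|_F^2$. By Jensen's inequality, this expectation is at most $\langle P,\mathcal T(Q)\rangle+o(1)$. The Bayes risk equals $\operatorname{tr}\Sigma_T-\mathbb E\sum_k\|\bar S_k\|_F^2$, which proves the bound for the common component.

Next, let $\Pi_\delta$ project on the eigenvectors of $\bar\Pi$ with eigenvalue above $\delta$. By (B.2), $\Pi_\delta R=\Pi_\delta R^\star+o_P(1)$. Therefore

$$\mathbb E\|\check R'R\|_F^2=\mathbb E\operatorname{tr}(\check R'\bar\Pi\check R)\le h_1\delta+\mathbb E\|\Pi_\delta R\|_F^2\le h_1\delta+\operatorname{tr}P+o(1).$$

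Now let $\delta\to0$.

*Part (ii), $\kappa\le1$.* For $s>1/\kappa$, the data can be simulated from data with parameter $s\Sigma_T$, by rescaling and adding noise. Apply the bounds just proved at $s\Sigma$, and let $s\downarrow1/\kappa$. By Lemma 1, the corresponding $P$ and $Q$ tend to zero. ∎

**Proof of Theorem 2.** Fix a large $m$, and put $Z_k^+=Z_k+W_k/m$ and $Z_k^-=Z_k-mW_k$. These two Gaussian families are independent.

*(a) The subspaces contain no noise from the second copy.* We claim that

$$\Pi Z_k^-\Xi=o_P(1). \tag{B.3}$$

By Lemma 3, each $L_{a,b}$ is within $o_P(1)$ of

$$\bar L=\sum_ka_k\otimes\big([R,R_0]\Psi_k[C,C_0]'+Z_k^+\big)$$

for some random $\Psi_k=O_P(1)$. Restrict $(\Psi_k)$ to a large ball, and fix a finite $\delta$-net of that ball. Let $\mathcal U$ be spanned by the columns of $R_0$ and of the $m$ leading reshaped left singular vectors of $\bar L$, for all $a$ and all points of the net. Define $\mathcal V$ symmetrically. These spaces have bounded dimension and are independent of $Z^-$, so $Z_k^-$ compressed to them is $o_P(1)$.

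W.h.p., each $L_{a,b}$ is within $c_0\delta$ of one of these $\bar L$, where $c_0$ may depend on $m$ but not on $\delta$. Take a kept pair $(u,v)$ with singular value $\sigma$. Let $u_\perp,v_\perp$ be its components outside the $m$ leading singular directions of $\bar L$. Then

$$\sigma\|u_\perp\|\le\sigma_m(\bar L)\|v_\perp\|+c_0\delta,\qquad\sigma\|v_\perp\|\le\sigma_m(\bar L)\|u_\perp\|+c_0\delta.$$

Since $\sigma-\sigma_m(\bar L)\ge1/m-c_0\delta$, both components are $O(\delta)$.

A unit vector in the range of $\Pi_1$ is a combination of the columns of the kept matrices $(I-\Pi_0)U$, with coefficients of norm at most $m^{1/2}$. It is therefore within $O(\delta)+o_P(1)$ of $\mathcal U$. By Lemma 3, the same holds for the range of $\Pi_0$. As $\delta$ is arbitrary, (B.3) follows. Lemma 3 and $\Xi_0\Xi_1=0$ now give

$$\Pi Y_k^-\Xi_1=\Pi R\,\Phi_k\,C'\Xi_1+o_P(1). \tag{B.4}$$

With $\Phi_k=0$, this proves the last sentence of the theorem.

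*(b) The subspaces capture the loadings.* Assumption 1 and Parseval's identity imply that, for every $\delta>0$,

$$\lim_{m\to\infty}\limsup_{T\to\infty}\Pr\Big(\sum_{k>m}\|\Phi_k\|_F^2>\delta\Big)=0. \tag{B.5}$$

Round the entries of $\Phi_1,\dots,\Phi_m$ to multiples of $m^{-2}$. Call the results $\bar\Phi_k$, and let $\bar\Sigma$ and $\bar P$ be the associated matrices. Both $\Sigma_T$ and $\Sigma_T^{-1}$ are tight. So, given $\delta$, there is a compact set $\mathcal K$ of positive definite matrices with $\kappa>1$ such that, for all large $m$,

$$\limsup_{T\to\infty}\Pr(\kappa_T\ge1+\epsilon,\ \bar\Sigma\notin\mathcal K)\le\delta.$$

We work on $\{\bar\Sigma\in\mathcal K\}$. From here on, bounds hold w.h.p. and constants do not depend on $m$.

The array $(\bar\Phi_k)$ takes finitely many values. Lemma 4, with noise $\bar Z_k=(1+m^{-2})^{-1/2}Z_k^+$, holds for all of them simultaneously. This is why the trends may depend on the errors.

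Choose the grid point at which $a_k$ rounds $a_k^\star$, padded with zeros, and $b_k$ rounds $\hat R_0'S_k\hat C_0$. By Lemma 3, the matrix $L=L_{a,b}$ satisfies

$$L=\sum_ka_k^\star\otimes(R\bar\Phi_kC'+\bar Z_k)+O(1/m).$$

The signal part has rank at most $h_1h_2<m$. By Lemma 4*(i)*, every discarded singular value of $L$ is therefore at most $1-c$.

Let $u$ and $v$ be the padded vectorisations of $R^\star A^{1/2}$ and $C^\star B^{1/2}$. Lemma 4*(ii)* gives $Lv=u+O(1/m)$ and $L'u=v+O(1/m)$, so $(I-LL')u=O(1/m)$. Thus $u$ is within $O(1/m)$ of the span of the kept left singular vectors of $L$. By construction, $(I-\Pi)(\sum UU')(I-\Pi)\preceq I/m$. The Cauchy–Schwarz inequality then yields

$$(I-\Pi)R^\star=O(m^{-1/2}).$$

Expanding $(R-R^\star)'\Pi(R-R^\star)\succeq0$ and using Lemma 4*(ii)*, we obtain

$$R'\Pi R\succeq\bar P-O(m^{-1/2})I. \tag{B.6}$$

Lemmas 3 and 4*(ii)* also give $\Pi_0R^\star=\Pi_0R\bar P+o_P(1)$. Hence

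$$R^{\star\prime}\Pi_1R=\bar P(I-R'\Pi_0R)+O(m^{-1/2}).$$

By Lemma 3 and Assumption 4, $\|R'\Pi_0R\|\le1-c$. So the smallest singular value of $\Pi_1R$ is at least $c$, and the same holds for $\Xi_1C$.

*(c) Conclusion.* By (B.4), the matrix used in Step 4 equals

$$\Pi R\Big(\sum_{k\le m}\Phi_kC'\Xi_1C\Phi_k'\Big)R'\Pi+o_P(1).$$

It has $h_1$ eigenvalues above $c$, and the others are $o_P(1)$. Therefore $\tilde h_1=h_1$ and $\Pi R=\tilde RH_1+o_P(1)$. In particular, $H_1'H_1=R'\Pi R+o_P(1)$, and the smallest singular value of $\Pi_1\tilde R$ is at least $c$. Substitution in (B.4) gives $\tilde\Phi_k=H_1\Phi_kH_2'+o_P(1)$ for $k\le m$.

Now let $m\to\infty$ slowly. A diagonal argument, with (B.5), (B.6) and the continuity in Lemma 1, gives *(i)*, *(ii)* and the two matrix inequalities in *(iii)*. By *(ii)* and Pythagoras' theorem, the loss in *(iii)* equals

$$\operatorname{tr}\Sigma_T-\langle H_1'H_1,\mathcal T_T(H_2'H_2)\rangle+o_P(1).$$

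Since $\mathcal T_T$ preserves the positive semidefinite order, this is at most $\mathcal E(\Sigma_T)+o_P(1)$. ∎

**Proof of Corollary 1.** Uniformly distributed loadings satisfy Assumption 4, and $\kappa_T$ converges in distribution to $\kappa(\Sigma_\infty)$. Theorem 2 gives the size and the lower bound on the power. Applying Theorem 1*(i)* conditionally, and then Jensen's inequality, shows that a test of size $\alpha$ has power at most $c_0\alpha^{1/2}+\Pr(\kappa_T>1-\epsilon)$. Let $\alpha\to0$ and then $\epsilon\to0$. ∎

**Proof of Theorem 3.** Here $Y_k=R\Phi_kC'+Z_k$ exactly, with $\Phi_k=\mu_k^{1/2}\xi_k$.

*Part (i).* For an array $a=(a_k)_{k\le K}$ of $h_1\times h_2$ matrices, let $\|a\|$ be its Euclidean norm, and put $N_Y(a)=\|\sum_ka_k\otimes Y_k\|$. Define $N_Z$ in the same way, and $N_W$ from simulated noise matrices $W_k$. Take a $\delta$-net of the unit sphere with $e^{O(K)}$ points. Reject if $N_Y(a)-N_W(a)>2\delta$ at some point of the net.

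For $\|a\|=1$, $N_Z(a)$ is an $n^{-1/2}$-Lipschitz function of standard Gaussian variables. Hence

$$\Pr\{|N_Z(a)-\mathbb EN_Z(a)|>\delta\}\le2e^{-n\delta^2/2}.$$

Since $K=o(n)$, w.h.p. $|N_Z-N_W|\le2\delta$ on the whole net. The size therefore vanishes.

Under the alternative, condition on the factors. The weights $a_k^\star$ are linear in $\Phi_k$, so a rotation of the index $k$ reduces $N_Y(a^\star)$ and $N_Z(a^\star)$ to sums of $h_1h_2$ terms. Along any subsequence on which $\Sigma^{(K)}$ converges in $\mathcal K$, Lemma 4*(i)* gives $N_Z(a^\star)\le1-c$ w.h.p. The vectors $u,v$ in the proof of Theorem 2 give $N_Y(a^\star)\ge1-o_P(1)$. Also, $\|a^\star\|$ is bounded on $\mathcal K$.

For any nonrandom $a$, both $N_Y(a)$ and $N_Z(a)$ are at most $c_0\|a\|$ w.h.p., because each block of the noise part is a multiple of a noise matrix. At the net point nearest to $a^\star/\|a^\star\|$, we thus have $N_Y-N_W\ge c-c_0\delta$ w.h.p. This exceeds $2\delta$ when $\delta$ is small.

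*Part (ii).* For a random signal observed in standard Gaussian noise, the maximum of $(\mathbb E_1\mathfrak p)^2/\mathbb E_0\mathfrak p^2$ over polynomials of degree at most $D$ equals $\sum_{j\le D}\mathbb E\varrho^j/j!$. Here $\varrho$ is the inner product of two independent copies of the signal (Kunisky, Wein and Bandeira, 2022, Theorem 2.6).

In our case the two copies share $\xi_1,\dots,\xi_K$. With $x,y$ as in Lemma 5,

$$|\varrho|\le n\|x\|_F\|y\|_F(\kappa^{(K)}+\Delta),\qquad\Delta=\Big\|\sum_{k>K}\mu_k\,\bar\xi_k\otimes\xi_k\Big\|,$$

and $\Delta$ is independent of $(x,y)$. Each entry of the last matrix is a weighted sum of independent, centred, subexponential variables. By Bernstein's inequality, for $j\le D$,

$$(\mathbb E\Delta^j)^{1/j}\le c_0\Big\{\Big(D\sum_{k>K}\mu_k^2\Big)^{1/2}+D\mu_{K+1}\Big\}\le\epsilon/2$$

when $n$ is large. The sum over $j$ is therefore at most $\mathbb E\exp\{(1-\epsilon/2)n\|x\|_F\|y\|_F\}$, which is bounded by Lemma 5.

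*Part (iii).* Use the largest eigenvalue of $\sum_k\mu_k\{Y_kY_k'-(p_2/n)I\}$. Under the null it is at most $c_0\|\mu\|_2$ w.h.p., by (A.1).

Under the alternative, evaluate the quadratic form at the first column $e$ of $R$. The signal contributes $s=\sum_k\mu_k\|e'S_k\|^2\ge\sum_k\mu_k^2(\xi_k)_{11}^2$. For every $\lambda>0$,

$$\mathbb E\exp(-\lambda s/\|\mu\|_2^2)\le(1+2\lambda)^{-1/2}.$$

So $s/\|\mu\|_2^2$ is bounded away from zero in probability, and $s/\|\mu\|_2\to\infty$. The pure noise term is $O_P(\|\mu\|_2)$. The cross term has conditional variance at most $4\mu_1s/n$, so it is $o_P(s)$. The test is therefore consistent. ∎

**Proof of Corollary 2.** For $d>1/2$, the sequence $\mu_k$ is summable, so $f_T$ converges in $L^2$ to a Gaussian cosine series. Its matrix $\Sigma_\infty$ is almost surely positive definite. This proves *(i)*.

For $d\le1/2$ and $K\to\infty$, we have $\sum_{k\le K}\mu_k^2=o\{(\sum_{k\le K}\mu_k)^2\}$. Chebyshev's inequality gives

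$$\Sigma^{(K)}=\Big(\sum_{k\le K}\mu_k\Big)\{I+o_P(1)\}.$$

Since $\kappa(I)=(h_1h_2)^{1/2}$, part *(ii)* follows from Theorem 3*(i)* with $K=T$, and from Theorem 1*(i)*.

For $d=1/2$, the same display gives $\kappa^{(K)}\to\lambda$ in probability. Moreover, $\mu_1=O(1/\log K)$, so $K\sum_{k>K}\mu_k^2+K\mu_{K+1}\le\mu_1^2+\mu_1\to0$. Theorem 3*(i)–(ii)* gives *(iii)*.

For $d<1/2$, summation gives $\|\mu\|_2\asymp\bar\kappa/\tau$. Part *(iv)* follows from Theorem 3*(iii)*, and from Theorem 3*(ii)* with $K=0$. ∎
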